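# A short convergence proof for a nonmonotone Hestenes–Stiefel method in nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Abouyee Mehrizi and Ghanbari for a nonmonotone Hestenes–Stiefel (HS) method applied to the inexactly evaluated Moreau–Yosida regularization of a convex function. We assume a bounded level set, evaluation errors that are $o(\|x_{k+1}-x_k\|^2)$, and uniformly positive curvature along the steps. The proof uses one quadratic upper bound and one subsequence. The curvature condition is used in the original proof but is not listed in the original theorem. An example in the plane shows that the theorem is false without it.

**Keywords:** Nonsmooth convex optimization, Conjugate gradient method, Nonmonotone line search, Global convergence

**2020 MSC:** Primary 90C25; Secondary 65K05

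## 1 Introduction

Given a convex and possibly nondifferentiable function $f:\mathbb R^n\to\mathbb R$, we study the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

The Moreau–Yosida regularization turns (1.1) into a smooth problem whose values and gradients can be approximated [6]. Li [10] and Yuan et al. [13] applied conjugate gradient (CG) methods to this problem, and Yuan and Wei [12] applied a nonmonotone spectral gradient method. Jauny and Kumar [9] recently studied a truncated CG direction with a monotone line search.

Abouyee Mehrizi and Ghanbari [1] combined an HS direction with the nonmonotone rule of Amini et al. [2]. Their main result [1, Theorem 4.4] says that the gradients tend to zero and that all accumulation points solve (1.1). Its proof bounds the step length by a second-order expansion and then sums two telescoping series. However, the regularization need not be twice differentiable, and the summation uses a decrease of the function values that a nonmonotone rule does not guarantee.

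There are two established ways to handle this lack of decrease. Grippo et al. [7] run an induction backwards from the index of the largest recent value; see [11, Lemma 3.7] for a recent version. Dai [4] sums over blocks of iterations and then propagates a gradient estimate through each block. Both arguments cover nonconvex functions.

We observe that for a convex function the first step of the argument in [7] already suffices. A subsequence realizing the *upper* limit of the function values leads to a stationary point, so this upper limit is the minimum. Neither the backward induction nor any summation is needed. We also replace the second-order expansion by an exact quadratic upper bound, known from Devolder et al. [5], so that gradient errors do not enter the analysis of the line search.

One hypothesis needs comment. The proof in [1] depends on the curvature condition [1, (4.3)], through the use of [1, (4.4)] in [1, Lemma 4.3], but the theorem does not list it. We prove the full conclusion assuming this condition only along the steps. We also show that the statement is false if the condition is left out.

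Section 2 collects the required facts about the regularization, and Section 3 states the method. Section 4 contains the convergence proof, followed by the counterexample, on which the proof does not depend. Section 5 concludes.

## 2 Requirements from the Moreau–Yosida regularization

For $\lambda>0$ and the Euclidean norm, let

$$F(x)=\min_{z\in\mathbb R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}, \tag{2.1}$$

and let $p(x)$ be the unique minimizer. The following standard facts are the only results we quote.

**Proposition 2.1** ([8, Chapter XV]). The function $F$ is finite, convex and differentiable. Its gradient $g(x)=(x-p(x))/\lambda$ is Lipschitz continuous with constant $1/\lambda$. The functions $f$ and $F$ have the same minimizers.

For $\varepsilon>0$, an approximate proximal point is any vector $p^\alpha(x,\varepsilon)$ such that

$$F^\alpha(x,\varepsilon):=f(p^\alpha(x,\varepsilon))+\frac1{2\lambda}\|p^\alpha(x,\varepsilon)-x\|^2\le F(x)+\varepsilon. \tag{2.2}$$

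The corresponding approximate gradient is $g^\alpha(x,\varepsilon)=(x-p^\alpha(x,\varepsilon))/\lambda$. Of the next three estimates, the first and third are from [6], and the second is the upper bound used in [5].

**Proposition 2.2.** For all $x,h\in\mathbb R^n$ and $\varepsilon>0$,

$$F(x)\le F^\alpha(x,\varepsilon)\le F(x)+\varepsilon, \tag{2.3}$$

$$F(x+h)\le F^\alpha(x,\varepsilon)+g^\alpha(x,\varepsilon)^\top h+\frac{\|h\|^2}{2\lambda}, \tag{2.4}$$

$$\|g^\alpha(x,\varepsilon)-g(x)\|\le\sqrt{2\varepsilon/\lambda}. \tag{2.5}$$

**Proof.** The definitions give (2.3). For (2.4), take $z=p^\alpha(x,\varepsilon)$ in the minimum defining $F(x+h)$ and expand the square. Convexity, (2.3) and (2.4) then give

$$g(x)^\top h\le F(x+h)-F(x)\le\varepsilon+g^\alpha(x,\varepsilon)^\top h+\frac{\|h\|^2}{2\lambda}.$$

The choice $h=\lambda(g(x)-g^\alpha(x,\varepsilon))$ yields (2.5). □

## 3 The nonmonotone HS method for problem (1.1)

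Write

$$F_k=F^\alpha(x_k,\varepsilon_k),\qquad g_k=g^\alpha(x_k,\varepsilon_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k.$$

Let $P_k=I-g_kg_k^\top/\|g_k\|^2$ be the orthogonal projection onto $g_k^\perp$. The directions of [1, (3.7)–(3.8)], with the HS parameter indexed as in [1, (3.3)], can be written as

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}P_{k+1}d_k,\qquad \beta_{k+1}=\frac{g_{k+1}^\top y_k}{d_k^\top y_k}. \tag{3.1}$$

For smooth problems, directions of this type were studied by Cheng [3] with the Polak–Ribière–Polyak parameter and by Zhang [14] with the HS parameter. It is immediate from (3.1) that

$$g_k^\top d_k=-\|g_k\|^2. \tag{3.2}$$

The reference value of [2] is

$$R_k=\eta_k\max_{0\le j\le m_k}F_{k-j}+(1-\eta_k)F_k,\qquad \eta_k\in[0,1],\quad 0\le m_k\le\min\{k,M\}.$$

We use only the bounds

$$F_k\le R_k\le\max_{0\le j\le\min\{k,M\}}F_{k-j}. \tag{3.3}$$

**Algorithm 1** ([1], with stopping tolerance zero)

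- **Step 0.** Choose $x_0\in\mathbb R^n$, $\lambda,\sigma,\varepsilon_0>0$, $\rho\in(0,1)$, $\delta\in(0,\frac12)$ and an integer $M\ge0$. Set $k=0$.
- **Step 1.** Stop if $g_k=0$. Otherwise form $d_k$ by (3.1).
- **Step 2.** Choose $\varepsilon_{k+1}\in(0,\varepsilon_k)$, in such a way that $\sum_j\varepsilon_j<\infty$. Let $\alpha_k$ be the largest trial step $t\in\{\sigma,\sigma\rho,\sigma\rho^2,\dots\}$ satisfying
$$F^\alpha(x_k+td_k,\varepsilon_{k+1})\le R_k-\delta t\|g_k\|^2. \tag{3.4}$$
- **Step 3.** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

As in [1], the convergence theorem concerns an infinite sequence generated by this algorithm. By (3.3), (3.4) and induction, $F_k\le F_0$. Hence, by (2.3), all iterates lie in

$$\Omega=\Big\{x: F(x)\le F(x_0)+\sum_{j\ge0}\varepsilon_j\Big\}.$$

## 4 Global convergence

**Assumption A**

(i) The set $\Omega$ is bounded.

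(ii) $\varepsilon_k=o(\|s_k\|^2)$.

(iii) There is $\mu>0$ such that $s_k^\top y_k\ge\mu\|s_k\|^2$ for all large $k$.

**Remark 4.1.** Conditions (i) and (ii) are hypotheses of [1, Theorem 4.4]. Its other listed hypotheses (a Lipschitz gradient, $\varepsilon_k\to0$, and $F$ bounded below) follow from Proposition 2.1, Step 2 and (i). Condition (iii) is [1, (4.3)] restricted to consecutive iterates. That inequality is printed without the square on its right side and is used with the square. Since $\Omega$ is bounded, either version implies (iii).

The first lemma is the usual HS estimate, as in [1, Lemma 4.2], with the gradient errors taken into account.

**Lemma 4.2.** Under Assumption A, $\|d_k\|\le C\|g_k\|$ for all large $k$, where $C=1+2/(\lambda\mu)$.

**Proof.** By Proposition 2.1, (2.5) and A(ii), for large $k$,

$$\|y_k\|\le\frac{\|s_k\|}{\lambda}+2\sqrt{2\varepsilon_k/\lambda}\le\frac2\lambda\|s_k\|.$$

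Since $P_{k+1}$ is an orthogonal projection and $s_k=\alpha_kd_k$, (3.1) and A(iii) give

$$\|d_{k+1}+g_{k+1}\|\le\frac{\|g_{k+1}\|\,\|y_k\|\,\|s_k\|}{s_k^\top y_k}\le\frac{2}{\lambda\mu}\|g_{k+1}\|. \qquad\square$$

The second lemma tests one fixed step length.

**Lemma 4.3.** Under Assumption A, fix a trial step $t\le\lambda/C^2$. For all large $k$ we have $\alpha_k\ge t$, and consequently

$$\delta t\|g_k\|^2\le R_k-F_{k+1}. \tag{4.1}$$

**Proof.** By (2.3), (2.4), (3.2), (3.3) and Lemma 4.2, for large $k$,

$$F^\alpha(x_k+td_k,\varepsilon_{k+1})\le F_k-t\|g_k\|^2+\frac{t^2\|d_k\|^2}{2\lambda}+\varepsilon_{k+1}\le R_k-\frac t2\|g_k\|^2+\varepsilon_{k+1}.$$

Here $\varepsilon_{k+1}<\varepsilon_k=o(\|g_k\|^2)$, because $\|s_k\|\le\sigma C\|g_k\|$. As $\delta<\frac12$, the step $t$ satisfies (3.4) for all large $k$. Thus $\alpha_k\ge t$, and (3.4) at $\alpha_k$ gives (4.1). □

**Theorem 4.4 (Global convergence).** Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1, and let Assumption A hold. Then

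$$g_k\to0,\qquad g(x_k)\to0,\qquad F(x_k)\to\min F,$$

and every accumulation point of $\{x_k\}$ solves (1.1).

**Proof.** The iterates are bounded, so $L=\limsup F_k$ is finite. By (3.3), $\limsup R_k\le L$. Choose a subsequence of indices $k$ along which

$$F_{k+1}\to L\qquad\text{and}\qquad x_k\to\bar x.$$

Along this subsequence, (4.1) forces $g_k\to0$. Hence $g(\bar x)=0$ by (2.5), and $x_{k+1}\to\bar x$ by Lemma 4.2. By (2.3) and convexity,

$$L=F(\bar x)=\min F.$$

Since $F_k\ge F(x_k)\ge\min F$ for every $k$, the whole sequences $F_k$ and $F(x_k)$ tend to $\min F$. So does $R_k$, by (3.3). Now (4.1) gives $g_k\to0$, and (2.5) gives $g(x_k)\to0$. Every accumulation point minimizes the continuous function $F$, and therefore minimizes $f$. □

### 4.1 The curvature condition cannot be omitted

The following example satisfies all the hypotheses listed in [1, Theorem 4.4] and violates both of its conclusions. In a region where $F$ is affine, $y_k$ consists only of evaluation errors. Arbitrarily small errors can then make the directions grow until the method stalls.

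**Proposition 4.5.** Let $n=2$, $\lambda=\sigma=1$, $\rho=\frac12$, $\delta=\frac14$ and $\varepsilon_k=4^{-k}$. There are a convex function $f$, a starting point and approximate proximal points satisfying (2.2) with the following property. For any $M$, $m_k$ and $\eta_k$, Algorithm 1 generates an infinite sequence satisfying A(i), A(ii) and $s_k^\top y_k>0$ for all $k$, but $g(x_k)$ is a nonzero constant and no accumulation point solves (1.1).

**Proof.** We first construct vectors $g_k,d_k$ obeying (3.1), then the points $x_k$, and then $f$.

*The directions.* Take $g_0=(0,\frac1{200})$ and $g_1=(1,0)$. Then $d_0^\top y_0>0$ and $d_1=(-1,-200)$. For $k\ge1$ put $w_k=(-2)^{-k}P_kd_k$, so that

$$d_k=-g_k+(-2)^kw_k,\qquad w_1=(0,100).$$

Suppose that $g_k$ and $w_k$ are nonzero, so that $g_k$ and $d_k$ are linearly independent. The circle

$$\{h:(h+2d_k)^\top(h-g_k)=0\}$$

passes through $g_k$ with normal $g_k+2d_k$, which is not parallel to $d_k$. It therefore contains points $h$ arbitrarily close to $g_k$ with $d_k^\top(h-g_k)>0$.

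Choosing such a point as $g_{k+1}$ gives $d_k^\top y_k>0$ and $\beta_{k+1}=-2$. Thus $w_{k+1}=(-2)^{-k}P_{k+1}d_k$, which tends to $w_k$ as $h\to g_k$. With $\tau=10^{-3}$, we can therefore arrange that

$$\|g_{k+1}-g_k\|+\|w_{k+1}-w_k\|\le\tau2^{-k-1}\qquad(k\ge1). \tag{4.2}$$

All $g_k$ and $w_k$ with $k\ge1$ then stay within $\tau$ of $g_1$ and $w_1$, so the construction continues indefinitely. Moreover, $g_k$ converges to a vector $a$ with $\|g_k-a\|\le\tau2^{-k}$ for $k\ge1$.

*The points.* Put $x_0=(0,50)+g_0$ and $x_{k+1}=x_k+2^{-k}d_k$. Then $x_1=(0,50)$, and for $k\ge1$,

$$s_k=-2^{-k}g_k+(-1)^kw_k,\qquad 99\le\|s_k\|\le101.$$

In particular, A(ii) holds. Pairing consecutive terms and using (4.2) shows that $\sum_{j=1}^k(-1)^jw_j$ lies within $\tau$ of $0$ or of $-w_1$. Also $\sum_{j\ge1}2^{-j}\|g_j\|\le1+\tau$ and $\|x_1\|=\|x_1-w_1\|=50$. Hence $\|x_k\|\le52$ for all $k$.

*The function.* Define

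$$f(x)=\max\{a^\top x,\ 3\|x\|-240\}.$$

Since $f$ is Lipschitz continuous with constant $3$, (2.1) gives

$$F(x)\ge f(x)-\tfrac92\ge3\|x\|-245, \tag{4.3}$$

so A(i) holds. For $\|x\|\le55$ we have $f(x)=a^\top x$. Therefore, for $\|x\|\le52$,

$$p(x)=x-a,\qquad g(x)=a,\qquad F(x)=a^\top x-\tfrac12\|a\|^2.$$

Set $p^\alpha(x_k,\varepsilon_k)=x_k-g_k$, and use the exact proximal point for all other arguments. Then $g^\alpha(x_k,\varepsilon_k)=g_k$ and

$$F_k=F(x_k)+\tfrac12\|g_k-a\|^2\le F(x_k)+4^{-k},$$

so (2.2) holds.

*The line search.* It remains to check that $\alpha_k=2^{-k}$. For $k=0$,

$$F_1-F_0=a^\top d_0+\tfrac12\|g_1-a\|^2-\tfrac12\|g_0-a\|^2\le0.006+\tau^2-0.49<-\tfrac14\|g_0\|^2.$$

For $k\ge1$, (3.2) gives

$$
\begin{aligned}
F_{k+1}-F_k&\le g_k^\top s_k+\|a-g_k\|\,\|s_k\|+\tfrac12\|g_{k+1}-a\|^2\\
&\le2^{-k}\big(-\|g_k\|^2+101\tau+\tau^2\big)\le-\tfrac14\,2^{-k}\|g_k\|^2.
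\end{aligned}
$$

Thus $2^{-k}$ satisfies (3.4), and $R_k\le F_0\le54$.

For $k=0$ there is no larger trial step. For $k\ge1$, any larger trial step $t$ has $\|td_k\|\ge2\|s_k\|\ge198$, so $\|x_k+td_k\|\ge146$. By (4.3), $F(x_k+td_k)\ge193>R_k$, and $t$ is rejected.

Hence Algorithm 1 generates $\{x_k\}$. The gradient of $F$ equals $a\ne0$ at every iterate and at every accumulation point. □

## 5 Conclusions

We proved global convergence of the nonmonotone HS method of [1] under a bounded level set, the error condition $\varepsilon_k=o(\|s_k\|^2)$ and uniformly positive curvature along the steps. A quadratic upper bound controls the line search, and convexity reduces the nonmonotone analysis to a single subsequence. The curvature condition cannot be dropped, nor can it be weakened to $s_k^\top y_k>0$. Our counterexample relies on inexact evaluations, and we make no claim about whether the condition is needed when proximal points are computed exactly.
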